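# Measure-conditional Discriminators at Finite Batch Size: Sufficiency and a One-half Threshold for GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

A measure-conditional discriminator has a stationary optimum when it receives the generated distribution exactly, but in practice it receives the mean of some features over a batch. We determine its optimum, for smooth generator families, when it scores that same batch. The optimum is stationary if and only if the mean is a sufficient statistic. Near a realizable target, the generator can be trained arbitrarily long between discriminator updates if the features retain more than half of the Fisher information in every direction, and the constant one half is sharp. With enough features and a large batch, alternating best responses converge globally to a unique pure Nash equilibrium. This holds for the original GAN loss and does not require realizability.

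## 1. Introduction

In generative adversarial networks (GANs), the generator should not be trained for long against a fixed discriminator (Goodfellow et al., 2014). Alternating best responses can fail to converge even when the generator can represent the target (Arora et al., 2017). When it cannot, there may be no Nash equilibrium (Farnia & Ozdaglar, 2020). The standard convergence theorems accordingly use small steps for both players (Nagarajan & Kolter, 2017; Mescheder et al., 2018).

Yang, Meng and Karniadakis (2021) proposed conditioning the discriminator on the generated distribution $P$ through a feature mean $\mathbb E_Pf$. One discriminator can then be optimal for all generators, which they call a stationary optimum. Their implementation replaces $\mathbb E_Pf$ by a batch average. Different generators can produce the same average, so the argument for stationarity no longer applies. We ask what the optimum becomes, and what it does for the generator.

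The answer depends on whether the averaged samples are also the scored samples, a choice their paper leaves open. With independent samples, the optimum ignores the average. With the same samples, the discriminator gains $O(1/n)$ at batch size $n$ by recognizing members of the batch. In doing so it learns how the generated distribution would change if the feature mean changed. This has an effect of order one on the generator loss. We compute the effect and derive a sharp stability threshold and a global convergence theorem. To our knowledge, the latter is the first general convergence theorem for alternating best responses under the original GAN loss.

Batch statistics were used in discriminators by Salimans et al. (2016), and Lucas et al. (2018) computed the optimum of a different loss on mixed batches. The closest stability result we know is that of Tong et al. (2020). They design a loss quadratic in the difference of the two distributions, and prove local convergence to a realizable target against a frozen discriminator that is assumed positive definite. Here the curvature arises from standard losses, and the target need not be realizable.

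Several ingredients are classical. Theorem 3.1 is a relative of the Pitman–Koopman–Darmois theorem (Koopman, 1936) and of results on marginal sufficiency (Sudakov, 1979). Conditioning on a sample mean produces an exponential tilt (Van Campenhout & Cover, 1981; Csiszár, 1984), and we prove a version with derivatives by the saddlepoint method (Daniels, 1954). The second term of Equation 8 is the membership test of Sankararaman et al. (2009). Our threshold is analogous to the information dominance condition of Song et al. (2005).

Section 2 formulates the problem and solves an example. Section 3 describes the optimum, Section 4 applies it to training, and Section 5 applies it to transfer learning. Section 6 discusses the scope of the results. All proofs are in the Supplementary Material.

## 2. The Target Optimum at Finite Batch Size

Let $P_\theta$ and $Q$ be the generated and target distributions, with densities $p_\theta$ and $q$. For a discriminator $v(x)$, consider
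$$V(\theta,v)=\mathbb E_\theta\, a(v)-\mathbb E_Q\, b(v),\qquad b'(u)=e^ua'(u).$$
Here $a$ is smooth, $a'>0$, and each derivative of $a$ of positive order is bounded. The original GAN has $D=1/(1+e^v)$, $b(u)=\log(1+e^u)$ and $a(u)=u-b(u)$. The KL loss of Yang et al. has $a(u)=u$ and $b(u)=e^u-1$.

Put $u_\theta=\log(p_\theta/q)$ and $F(\theta)=V(\theta,u_\theta)$. Then
$$F(\theta)-V(\theta,v)=\mathbb E_\theta\,\psi(u_\theta,v),\qquad \psi(u,v)=\int_u^v(e^{w-u}-1)a'(w)\,dw\ge0. \tag{1}$$
Thus $u_\theta$ is the vanilla optimum, and $F$ is the divergence to be minimized.

Fix features $f$ with values in $\mathbb R^m$. Draw $X_1,\dots,X_n\sim P_\theta$ and $Y\sim Q$ independently, and let $S=\frac1n\sum_if(X_i)$. A measure-conditional discriminator $h(x,s)$ that scores its own batch has the objective
$$V_n(\theta,h)=\mathbb E\Big[\frac1n\sum_{i=1}^na(h(X_i,S))-b(h(Y,S))\Big].$$
The generator differentiates this expectation, including its dependence on $S$. If $p_\theta(x\mid s)$ is the density of $X_1$ given $S=s$, pointwise maximization gives the optimum
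$$h_{n,\theta}(x,s)=\log\frac{p_\theta(x\mid s)}{q(x)}\in[-\infty,\infty). \tag{2}$$
If the scored samples were independent of $S$, the same argument would give $u_\theta(x)$.

We write
$$L_n(\eta,\theta)=V_n(\eta,h_{n,\theta}),\qquad F_n(\theta)=L_n(\theta,\theta).$$
So $L_n(\cdot,\theta)$ is the generator loss when the discriminator is trained at $\theta$ and then frozen.

### 2.1 Reusing the Batch Helps: An Illustrative Example

Take the KL loss with $P_\theta=\mathcal N(\theta(\cos\alpha,\sin\alpha),\mathrm{Id})$, $Q=P_0$ and $f(x)=x_1$, where $0\le\alpha<\pi/2$. The feature retains the fraction $\cos^2\alpha$ of the Fisher information.

The vanilla optimum gives the generator the loss $\eta\theta-\theta^2/2$, which is unbounded below in $\eta$ unless $\theta=0$.

For $n\ge2$, the law of $X_1$ given $S=s$ is Gaussian with mean $(s,\theta\sin\alpha)$ and covariance $\mathrm{diag}(1-1/n,1)$. Substituting in Equation 2 gives
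$$L_n(\eta,\theta)=\tfrac12\eta^2-\tfrac12\sin^2\!\alpha\,(\eta-\theta)^2+\tfrac12\log\tfrac n{n-1}.$$
This is strongly convex in $\eta$, with a curvature independent of $n$, and its minimizer is $\eta=-\theta\tan^2\alpha$. Best responses therefore converge from $\theta\ne0$ exactly when $\cos^2\alpha>1/2$.

### 2.2 Assumptions and Notation

From now on the sample space is $\mathcal X=[0,1]^d$, and $\Theta\subset\mathbb R^k$ is compact and convex with nonempty interior. The functions $\log p_\theta(x)$ and $\log q(x)$ are $C^\infty$ on a neighborhood of $\Theta\times\mathcal X$. The map $f$ is bounded and measurable, and $1,f_1,\dots,f_m$ are linearly independent in $L^2(\mathcal X)$. We call $f$ *analytic* if it is real analytic near $\mathcal X$, as a tanh network is.

Let $\mu(\theta)$ and $\Sigma$ be the mean and covariance of $f$ under $P_\theta$, and let $\dot\mu$ be the Jacobian of $\mu$. Define
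$$\sigma_\theta=\nabla_\theta\log p_\theta,\qquad \xi_\theta=\Sigma^{-1}(f-\mu),\qquad \rho_\theta=\sigma_\theta-\dot\mu^\top\xi_\theta .$$
Thus $\rho_\theta$ is the residual of the score after linear regression on the features. The Fisher information is $I=\mathbb E_\theta\sigma_\theta\sigma_\theta^\top$. The part retained by the features is $I_f=\dot\mu^\top\Sigma^{-1}\dot\mu$, and $\mathbb E_\theta\rho_\theta\rho_\theta^\top=I-I_f$. Put
$$J(\theta)=\mathbb E_\theta\big[a'(u_\theta)\rho_\theta\rho_\theta^\top\big].$$

For analytic $f$, let $\mathcal S$ be the interior of the convex hull of $f(\mathcal X)$. The mean of $f$ under the density proportional to $p_\theta e^{\lambda\cdot f}$ is a diffeomorphism from $\lambda\in\mathbb R^m$ onto $\mathcal S$ (Brown, 1986, Theorem 3.6). We denote the tilt with mean $s$ by $p_{\theta,s}$. It is smooth in $(\theta,s)$ by the implicit function theorem.

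Constants $c,C>0$ never depend on $n$.

## 3. Stationarity and the Large-batch Limit

**Theorem 3.1.** *Let $f$ be analytic, $n>m$ and $\theta_0\in\Theta$. The optimum $h_{n,\theta}$ is independent of $\theta$, up to null sets, if and only if*
$$p_\theta=p_{\theta_0}\exp\big(\lambda(\theta)\cdot f+c(\theta)\big)$$
*for some functions $\lambda$ and $c$.*

The condition $n>m$ cannot be weakened. For $d=1$, $f=(x,\dots,x^m)$ and $n=m$, the average determines the unordered batch. The conditional law of $X_1$ is then the same for every generator.

Outside exponential families, the following theorem replaces stationarity.

**Theorem 3.2.** *Let $f$ be analytic. Then $\|L_n-L\|_{C^2(\Theta^2)}=O(1/n)$, where*
$$L(\eta,\theta)=V\Big(\eta,\log\frac{p_{\theta,\mu(\eta)}}q\Big)=:F(\eta)-B(\eta,\theta). \tag{3}$$
*The function $B$ is smooth and nonnegative, and*
$$B(\eta,\theta)=\tfrac12(\eta-\theta)^\top J(\theta)(\eta-\theta)+O(|\eta-\theta|^3). \tag{4}$$

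A discriminator trained at one generator therefore extrapolates to the others. It tilts its training distribution until the feature mean matches the one it receives.

## 4. Long Generator Updates in GANs

### 4.1 The One-half Threshold

A *round of length* $\tau_j\in(0,\infty]$ starts at $\theta^j$ and sets the discriminator to $h=h_{n,\theta^j}$. The generator then follows $\dot\eta=-\nabla_\eta V_n(\eta,h)$ for time $\tau_j$ and arrives at $\theta^{j+1}$. If $\tau_j=\infty$, any limit point may be taken.

Let $\theta_*$ be an interior point with $\nabla F(\theta_*)=0$ and $H=\nabla^2F(\theta_*)\succ0$, and write $J=J(\theta_*)$. For analytic $f$, Theorem 3.2 shows that $F_n$ has a local minimizer $\theta_n=\theta_*+O(1/n)$.

**Theorem 4.1.** *Let $f$ be analytic.*

*(i) Suppose $H-2J\succ0$. There is $r>0$ such that, for all large $n$, all $|\theta^0-\theta_*|\le r$ and all round lengths,*
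$$|\theta^j-\theta_n|\le C\exp\Big(-c\sum_{i<j}\min(\tau_i,1)\Big)|\theta^0-\theta_n|. \tag{5}$$

*(ii) Suppose $H-2J$ has a negative eigenvalue. Let all rounds have the same sufficiently large length $\tau$, with $\tau=\infty$ allowed if $H-J\succ0$. There is $r>0$ such that, for all large $n$, the generator leaves the ball $|\theta-\theta_*|\le r$ from initial points arbitrarily close to $\theta_n$.*

If $P_{\theta_*}=Q$, Equation 1 with $v=0$ gives $H=a'(0)I$. Also $J=a'(0)(I-I_f)$. The condition in (i) becomes
$$I_f\succ\tfrac12I, \tag{6}$$
for every loss in our class.

For comparison, the vanilla optimum in this realizable case gives
$$\nabla_\eta V(\eta,u_\theta)=\mathbb E_\eta\big[\sigma_\eta(a(u_\theta)-a(0))\big]=(H+o(1))(\theta-\theta_*) \tag{7}$$
as $\eta,\theta\to\theta_*$. For nearby $\theta\ne\theta_*$, its generator loss has no critical point in a fixed neighborhood of the target.

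### 4.2 Approximately Trained Discriminators

The threshold needs neither analytic features nor the exact optimum. Fix $R>0$ and an open ball containing the closure of $f(\mathcal X)$. Let $\mathcal D_R$ consist of the measurable $h$ with $\|h(x,\cdot)\|_{C^{m+4}}\le R$ on this ball for every $x$. Define
$$h^{\rm aff}_\theta(x,s)=u_\theta(x)+(s-\mu(\theta))\cdot\xi_\theta(x). \tag{8}$$
We call $h\in\mathcal D_R$ *$\delta$-trained at $\theta$* if $V_n(\theta,h)\ge V_n(\theta,h_\theta^{\rm aff})-\delta/n$. For large $R$, every $\delta/n$-maximizer over $\mathcal D_R$ qualifies.

**Theorem 4.2.** *Let $f$ be as in Section 2.2, for example a ReLU network. Let round $j$ use any discriminator that is $\delta$-trained at $\theta^j$. For sufficiently small $\delta>0$, independent of $n$, both parts of Theorem 4.1 hold with the following changes. In (i), $\theta_n$ is replaced by $\theta_*$ and $Cn^{-1/2}$ is added to the bound. In (ii), the initial points are at distance $O(n^{-1/2})$ from $\theta_*$.*

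The order $1/n$ of the tolerance is necessary. By Lemma 5 below, the vanilla optimum is itself $\delta$-trained for a large constant $\delta$.

### 4.3 Global Convergence of Best Responses

Suppose $F$ has a unique minimizer $\theta_*$ on $\Theta$, with $\nabla^2F(\theta_*)\succ0$. It may lie on the boundary, and $P_{\theta_*}$ may differ from $Q$. By compactness there is $\kappa>0$ with
$$F(\eta)-F(\theta_*)\ge\kappa|\eta-\theta_*|^2\ \text{ on }\Theta,\qquad \nabla^2F(\theta_*)\succeq2\kappa\,\mathrm{Id}.$$
Measure the quality of the features by
$$\varepsilon_f=\sup_{\theta\in\Theta,\,|e|=1}\ \inf_{\lambda,c}\ \|e\cdot\sigma_\theta-\lambda\cdot f-c\|_\infty .$$
The functions $e\cdot\sigma_\theta$ form a compact subset of $C(\mathcal X)$, and tanh units have dense span there (Cybenko, 1989). So a single finite hidden layer can make $\varepsilon_f$ arbitrarily small.

**Theorem 4.3.** *Let $\gamma\in(0,1)$, and let $f$ be analytic with*
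$$\|a'\|_\infty\,\varepsilon_f^2<\kappa\Big(\frac{\gamma}{1+\gamma}\Big)^2.$$
*For all large $n$, $F_n$ has a unique minimizer $\theta_n=\theta_*+O(1/n)$. For every $\theta\in\Theta$, every minimizer $\eta$ of $L_n(\cdot,\theta)$ satisfies*
$$|\eta-\theta_n|\le\gamma|\theta-\theta_n|.$$
*Hence alternating best responses converge from every initial point. Up to null sets, $(\theta_n,h_{n,\theta_n})$ is the only pure Nash equilibrium, and it is strict.*

## 5. Transfer of a Discriminator Trained on Real Data

Yang et al. observed that a frozen KL surrogate can fail as a generator loss, and suggested that the generator had left the pretraining distribution. The finite-batch optimum gives a valid moment-matching loss even if pretraining uses no generator. Let $h_{n,Q}$ be the optimum when the batch is itself drawn from $Q$.

**Corollary 5.1.** *For the KL loss and analytic $f$, in $C^2(\Theta)$,*
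$$V_n(\eta,h_{n,Q})=\sup_\lambda\big\{\lambda\cdot\mu(\eta)-\log\mathbb E_Qe^{\lambda\cdot f}\big\}+O(1/n).$$

The limit is nonnegative and vanishes exactly when $\mathbb E_\eta f=\mathbb E_Qf$. It is the population form of the exponential tilting criterion of Kitamura and Stutzer (1997).

## 6. Summary and Discussion

At finite batch size, a stationary optimum requires a sufficient statistic. Stability under arbitrarily long generator updates requires much less: at a realizable target, more than half of the Fisher information is enough. Both properties come from scoring the samples that are averaged.

The analysis assumes smooth positive densities and expected gradients. It does not cover Wasserstein losses or the borderline case in which $H-2J$ is positive semidefinite and singular. The required batch sizes are not explicit. Theorem 4.3 and Corollary 5.1 use the exact optimum at feature means that are exponentially rare during its training, whereas the local Theorem 4.2 does not. It remains open whether training $f$ with the adversarial objective tends to produce features satisfying Equation 6.

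## 7. Supplementary Material

### 7.1 Proof of the Characterization of Stationarity

Let $f$ be analytic. Its partial derivatives at interior points span $\mathbb R^m$, since otherwise some nonzero combination of the features would be constant. For $j\ge m$, the map $(x_1,\dots,x_j)\mapsto\sum_if(x_i)$ therefore has rank $m$ somewhere, and by analyticity almost everywhere. So $\sum_{i\le j}f(X_i)$ has a density $g_{j,\theta}$, which is positive almost everywhere on some ball. For $n>m$,
$$p_\theta(x\mid s)=p_\theta(x)\,\frac{g_{n-1,\theta}(ns-f(x))}{g_{n,\theta}(ns)}. \tag{9}$$
We also have $g_{j,\theta}\le e^{Cj}g_{j,\eta}$ for all $\theta,\eta$. In particular, null sets do not depend on the parameter.

**Proof of Theorem 3.1.** If $p_\theta$ has the stated form, the likelihood ratio of the batch is a function of $S$. The conditional laws given $S$ then agree.

Conversely, suppose they agree. Put $v=\log(p_\theta/p_{\theta_0})$ and $G_j=\log(g_{j,\theta}/g_{j,\theta_0})$, with $G_j=0$ where the densities vanish. Each $G_j$ is bounded. By Equation 9,
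$$v(x)+G_{n-1}(t)=G_n(t+f(x))$$
for almost every $x\in\mathcal X$ and almost every $t$ in a ball.

Convolve in $t$ with a mollifier of small support. The smoothed functions $\bar G_j$ satisfy the same identity for all $x$ and all $t$ in a smaller ball. Differentiating in $t$ gives $\nabla\bar G_n(t+f(x))=\nabla\bar G_{n-1}(t)$. Fix $t$ and call this vector $\lambda$. Differentiating in $x$ now gives $\nabla v=\nabla(\lambda\cdot f)$, so $v-\lambda\cdot f$ is constant. ∎

### 7.2 Proof of the Large-batch Limit

We begin with three lemmas.

**Lemma 1.** *For analytic $f$ there is $\nu>0$ such that, for smooth $w$ and $t\in\mathbb R^m$,*
$$\Big|\int_{\mathcal X}e^{it\cdot f}w\,dx\Big|\le C\|w\|_{C^1}(1+|t|)^{-\nu}.$$

*Proof.* We use Stein (1993, Chapter VIII, Proposition 5). Let $\zeta$ be smooth and supported in the unit ball. Let $\phi$ be smooth and real, with $|\partial^\alpha\phi|\ge1$ on that support and $|\alpha|=l\ge1$. Then
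$$\Big|\int e^{i\lambda\phi}\zeta\Big|\le C\lambda^{-1/l}(\|\zeta\|_\infty+\|\nabla\zeta\|_1),$$
where $C$ is bounded in terms of $\|\phi\|_{C^{l+1}}$.

For each unit vector $e$, the function $e\cdot f$ is analytic and nonconstant. At each point it therefore has a nonzero derivative of some positive order. Compactness in $(e,x)$ and a partition of unity give a uniform estimate for smooth amplitudes supported near $\mathcal X$. Finally, $1_{\mathcal X}$ is an $L^1$ limit of such amplitudes with bounded supremum norm and with gradients bounded in $L^1$. ∎

By Fourier inversion, for large $j$ the density $g_{j,\theta}$ is continuous, bounded uniformly in $j$ and $\theta$, and smooth in $\theta$. Pushing forward the corresponding inequality for $\prod_ip_\theta(x_i)$ gives
$$|\partial_\theta^\alpha g_{j,\theta}|\le C_\alpha j^{|\alpha|}g_{j,\theta}. \tag{10}$$

**Lemma 2.** *Let $f$ be analytic and $K\subset\mathcal S$ compact. The difference $h_{n,\theta}(x,s)-\log(p_{\theta,s}(x)/q(x))$, and its $(\theta,s)$-derivatives up to any fixed order $l$, are $O(1/n)$ uniformly for $x\in\mathcal X$, $\theta\in\Theta$, $s\in K$.*

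*Proof.* Let $\chi(t)=\int e^{it\cdot(f-s)}p_{\theta,s}$ and $y=f(x)-s$. Tilting leaves Equation 9 unchanged, so Fourier inversion gives
$$\frac{p_\theta(x\mid s)}{p_{\theta,s}(x)}-1=\frac{\int\chi^{n-1}(e^{it\cdot y}-\chi)\,dt}{\int\chi^n\,dt}. \tag{11}$$
Both integrals are real. Fix a small $t_0>0$.

For $t\ne0$ we have $|\chi(t)|<1$, because $t\cdot f$ is continuous and nonconstant. Lemma 1 and compactness give $|\chi|\le\min(c_0,C|t|^{-\nu})$ on $|t|\ge t_0$, with $c_0<1$. The derivatives of the integrands are at most $Cn^l(1+|t|)^l|\chi|^{n-1-l}$. So this region contributes $O(e^{-cn})$.

On $|t|\le t_0$, the centering of $f-s$ gives $\operatorname{Re}\log\chi\le-c|t|^2$ and
$$\operatorname{Re}\log\chi=O(|t|^2),\qquad \operatorname{Im}\log\chi=O(|t|^3),\qquad e^{it\cdot y}-\chi=it\cdot y+O(|t|^2).$$
These three $O$-bounds persist under $(\theta,s)$-differentiation, since the lower Taylor coefficients in $t$ vanish identically. Hence, again with derivatives,
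$$\chi^{n-1}=O(e^{-cn|t|^2}),\qquad \operatorname{Im}\chi^{n-1}=O(n|t|^3e^{-cn|t|^2}).$$

The real part of the numerator's integrand is thus $O((|t|^2+n|t|^4)e^{-cn|t|^2})$. So the numerator and its derivatives are $O(n^{-m/2-1})$. The denominator has derivatives $O(n^{-m/2})$. Rescaling $t$ by $\sqrt n$ shows that it is at least $cn^{-m/2}$. The quotient rule and a logarithm finish the proof. ∎

**Lemma 3.** *Let $f$ be bounded and measurable, and let $\Psi(x,s,\theta)$ vanish for $s$ outside a fixed compact set. For $Z=X_1$ or $Z=Y$,*
$$\big\|\mathbb E_\eta\Psi(Z,S,\theta)-\mathbb E_\eta\Psi(Z,\mu(\eta),\theta)\big\|_{C^l(\Theta^2)}\le\frac Cn\sup_x\|\Psi(x,\cdot,\cdot)\|_{C^{l+m+3}}.$$

*Proof.* Put $z=\mathbb E_\eta e^{it\cdot f/n}$, $z_0=e^{it\cdot\mu(\eta)/n}$ and $T=1+|t|$. Both $z$ and $z_0$ have modulus at most one. Their $\eta$-derivatives of order $j\ge1$ are $O(T^j/n)$. A product of at most $n$ such factors therefore has $j$-th derivatives $O(T^j)$.

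The two functions agree to first order in $t/n$, and $z-z_0$ has $j$-th derivatives $O(T^{j+2}/n^2)$ for $j\ge0$. From
$$z^n-z_0^n=(z-z_0)\sum_{i=0}^{n-1}z^iz_0^{n-1-i},$$
the $j$-th derivatives of $z^n-z_0^n$ are $O(T^{j+2}/n)$. Conditioning on $X_1=x$ adds $(e^{it\cdot f(x)/n}-z)z^{n-1}$ to the characteristic function $z^n$ of $S$. This term obeys the same bound.

Now write $\Psi$ as a Fourier integral in $s$. After at most $l-j$ derivatives in $\theta$, its transform is at most $CT^{-j-m-3}$ times the stated norm. Integrate in $t$, and then in $x$ against $p_\eta$ or $q$. ∎

**Proof of Theorem 3.2.** Choose $\zeta\in C_c^\infty(\mathcal S)$ equal to one near $\mu(\Theta)$. Split the expectation defining $L_n$ with the weights $\zeta(S)$ and $1-\zeta(S)$.

By Lemma 2, the functions $\zeta\, a(h_{n,\theta})$ and $\zeta\, b(h_{n,\theta})$ have uniformly bounded $(s,\theta)$-derivatives up to order $m+5$. In the first part, Lemma 3 replaces $S$ by $\mu(\eta)$, and Lemma 2 replaces $h_{n,\theta}$ by its limit. This part is $L+O(1/n)$ in $C^2$.

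For the second part, let $E=\{\zeta(S)\ne1\}$. Hoeffding's inequality gives $\mathbb P_\eta(E)\le Ce^{-cn}$. Each $\eta$-derivative acts on the product density and costs a factor $Cn$. By Equations 9 and 10, the $j$-th $\theta$-derivatives of $h_{n,\theta}$, for $j\ge1$, are $O(n^j)$ wherever it is finite. The set where it is finite does not depend on $\theta$. So all derivatives of the second part up to order two are bounded by
$$Cn^2\,\mathbb E_\eta\Big[1_E\big(1+|h_{n,\theta}(X_1,S)|+e^{h_{n,\theta}(Y,S)}\big)\Big]. \tag{12}$$

The exponential has conditional mean one given $S$, by Equation 2. Also $|h_{n,\theta}-h_{n,\eta}|\le Cn$ where these are finite. For $j=n-1,n$, the density $g_{j,\eta}$ is bounded and has support of volume $O(n^m)$. Thus $\int g_{j,\eta}\log^2g_{j,\eta}=O(n^m)$, and Equation 9 gives $\mathbb E_\eta h_{n,\eta}(X_1,S)^2=O(n^m)$. These bounds justify differentiation under the expectation. By Cauchy–Schwarz, the quantity in Equation 12 is exponentially small.

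It remains to examine $B$. By Equation 1,
$$B(\eta,\theta)=\mathbb E_\eta\psi(u_\eta,u_\eta+\Delta)\ge0,\qquad \Delta=\log(p_{\theta,\mu(\eta)}/p_\eta).$$
At $s=\mu(\theta)$ we have $\nabla_s\log p_{\theta,s}=\xi_\theta$. Therefore $\Delta=-(\eta-\theta)\cdot\rho_\theta+O(|\eta-\theta|^2)$. Since $\psi(u,u+\Delta)=\frac12a'(u)\Delta^2+O(|\Delta|^3)$, Equation 4 follows. ∎

**Proof of Corollary 5.1.** Apply Theorem 3.2 to the family $(1-t)p_\theta+tq$, $t\in[0,1]$. For a discriminator trained at $t=1$, the logarithm in Equation 3 is $v=\lambda\cdot f-\log\mathbb E_Qe^{\lambda\cdot f}$. Here $\lambda$ matches the mean $\mu(\eta)$, so it attains the stated supremum. Since $\mathbb E_Qe^v=1$, we get $V(\eta,v)=\mathbb E_\eta v$, which is that supremum. ∎

### 7.3 Proofs of the Threshold Theorems

Put $M=H-J$ and $|y|_H^2=y^\top Hy$.

**Lemma 4.** *Let $\omega\ge0$. Suppose that in each round, started at $\theta$, the generator gradient $G(\eta)$ satisfies*
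$$|G(\eta)-M(\eta-\bar\theta)-J(\theta-\bar\theta)|\le\varepsilon\big(|\eta-\bar\theta|+|\theta-\bar\theta|+\omega\big) \tag{13}$$
*whenever $\eta$ and $\theta$ are within $r_0$ of $\bar\theta$. Write $y^j=\theta^j-\bar\theta$. For small $\varepsilon$ the following hold.*

*(a) In case (i) of Theorem 4.1, if $|y^0|+\omega\le cr_0$, then*
$$|y^j|\le Ce^{-c\sum_{i<j}\min(\tau_i,1)}|y^0|+C\omega.$$

*(b) In case (ii), there is a line through the origin on which every $y^0\neq0$ with $|y^0|\ge\omega$ leads to $|y^j|+\omega>cr_0$ for some $j$.*

*The constants and the bound on $\varepsilon$ depend only on $H$ and $J$, and in (b) on $\tau$.*

*Proof.* Let $W_t=\int_0^te^{-sM}ds$ and $A_t=e^{-tM}-W_tJ=\mathrm{Id}-W_tH$. Within a round, $y_t=\eta_t-\bar\theta$ satisfies
$$y_t=A_ty_0-\int_0^te^{-(t-s)M}e_s\,ds,$$
where $e_s$ is the error in Equation 13.

We have $\int_0^t\|e^{-sM}\|ds\le C\min(t,1)$ for all $t$ if $M\succ0$, and otherwise for $t\le\tau<\infty$. Absorbing the error for small $\varepsilon$ gives $\sup_t|y_t|\le C(|y_0|+\omega)$ up to the first exit from the ball. If $|y_0|+\omega\le cr_0$, there is no exit, and
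$$|y_t-A_ty_0|\le C\varepsilon\min(t,1)(|y_0|+\omega). \tag{14}$$
The matrix $A_t$ is self-adjoint for $|\cdot|_H$. Its eigenvalues are those of $\mathrm{Id}-H^{1/2}W_tH^{1/2}$.

(a) Here $2M\succ H$, so
$$c\min(t,1)\,\mathrm{Id}\preceq H^{1/2}W_tH^{1/2}\preceq H^{1/2}M^{-1}H^{1/2}\prec2\,\mathrm{Id}.$$
With $t_j=\min(\tau_j,1)$, Equation 14 gives
$$|y^{j+1}|_H\le(1-ct_j)|y^j|_H+Ct_j\omega.$$
Iteration proves the bound. After decreasing $c$ in the hypothesis, it also keeps every round in the range where Equation 14 holds.

(b) If $M\succ0$, then $W_\tau\to M^{-1}$, and $H^{1/2}M^{-1}H^{1/2}$ has an eigenvalue above 2. Otherwise $\|W_\tau\|\ge\tau$. In both cases $A_\tau$ has an eigenvalue below $-1$ for large $\tau$.

Let $\Pi$ be the spectral projection onto the eigenvalues of modulus above one, and let $\lambda>1$ be their least modulus. Choose $y^0$ in the range of $\Pi$. Suppose that
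$$|\Pi y^j|_H\ge\max\big(|y^j-\Pi y^j|_H,\ |y^0|_H\big).$$
Then $|y^j|+\omega\le C|\Pi y^j|_H$, and Equation 14 gives
$$|\Pi y^{j+1}|_H\ge(\lambda-C\varepsilon)|\Pi y^j|_H,\qquad |y^{j+1}-\Pi y^{j+1}|_H\le(1+C\varepsilon)|\Pi y^j|_H.$$
For small $\varepsilon$ the supposition persists. The iterates grow geometrically until $|y^j|+\omega>cr_0$. ∎

**Proof of Theorem 4.1.** The function $B_n(\eta,\theta)=F_n(\eta)-L_n(\eta,\theta)$ is nonnegative and vanishes on the diagonal. Hence $\nabla_\eta L_n(\theta_n,\theta_n)=\nabla F_n(\theta_n)=0$.

By Theorem 3.2, within distance $r_0$ of $\theta_n$,
$$\partial_{\eta\eta}L_n=M+O(r_0+1/n),\qquad \partial_{\eta\theta}L_n=J+O(r_0+1/n).$$
So Equation 13 holds with $\bar\theta=\theta_n$, $\omega=0$ and $\varepsilon=C(r_0+1/n)$. Choose $r_0$ small and apply Lemma 4. ∎

For the next lemma, fix $\theta$ and omit it from the notation. Write $\|\cdot\|$ for the $L^2(P_\theta)$ norm and $|z|_\Sigma^2=z^\top\Sigma z$.

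**Lemma 5.** *For $h\in\mathcal D_R$, put $h_0=h(\cdot,\mu)$, $h_1=\nabla_sh(\cdot,\mu)$ and $w=h_0-u$. Uniformly in $h$ and $\theta$,*
$$V_n(\theta,h)=F-\mathbb E\psi(u,h_0)+\frac1{2n}\mathbb E\Big[a'(u)\big(|\xi|_\Sigma^2-|h_1-\xi|_\Sigma^2\big)\Big]+O\Big(\frac{\|w\|}n+n^{-3/2}\Big).$$

*Proof.* Given $X_1$, the vector $S-\mu$ has mean $\Sigma\xi(X_1)/n$, second moment $\Sigma/n+O(n^{-2})$, and third absolute moment $O(n^{-3/2})$. Given $Y$, the same holds with mean zero. Taylor expansion in $s$ yields
$$V_n(\theta,h)=V(\theta,h_0)+\frac1n\mathbb E[a'(h_0)h_1^\top\Sigma\xi]+\frac1{2n}\operatorname{tr}\Big(\Sigma\,\nabla_s^2V(\theta,h(\cdot,s))\big|_{s=\mu}\Big)+O(n^{-3/2}).$$
At $(u,h_0)$ we have $\partial_v\psi=O(|w|)$ and $\partial_v^2\psi=a'(u)+O(|w|)$. By Equation 1, the Hessian above is $-\mathbb E[a'(u)h_1h_1^\top]+O(\|w\|)$. Replace $a'(h_0)$ by $a'(u)+O(|w|)$ and complete the square. ∎

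**Proof of Theorem 4.2.** Let $h$ be $\delta$-trained at $\theta$. Apply Lemma 5 to $h$ and to $h^{\rm aff}_\theta$, for which $w=0$ and $h_1=\xi$. On bounded sets, $\psi(u,v)\ge c(v-u)^2$ and $a'\ge c$. Absorbing the term $\|w\|/n$, we obtain
$$n\|w\|^2+\|h_1-\xi\|^2\le C(\delta+n^{-1/2})=:\beta^2. \tag{15}$$

Let $\Delta_\eta=h(\cdot,\mu(\eta))-u_\eta$. Apply Lemma 3 with $l=1$ to $a(h)$ and $b(h)$, multiplied by a cutoff equal to one near the convex hull of $f(\mathcal X)$. With Equation 1, this gives
$$\nabla_\eta V_n(\eta,h)=\nabla F(\eta)-\mathbb E_\eta[a'(u_\eta)\Delta_\eta\nabla_\eta\Delta_\eta]+O(\|\Delta_\eta\|^2+1/n).$$
Here we used that $\psi(u,u+\Delta)/\Delta^2$ is smooth and equals $a'(u)/2$ at $\Delta=0$.

Put $z=-\rho_\theta+\dot\mu^\top(h_1-\xi)$, which is uniformly bounded. Then
$$\Delta_\eta=w+(\eta-\theta)\cdot z+O(|\eta-\theta|^2),\qquad \nabla_\eta\Delta_\eta=z+O(|\eta-\theta|).$$
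Substituting and using Equation 15,
$$\nabla_\eta V_n(\eta,h)=\nabla F(\eta)-J(\theta)(\eta-\theta)+O\Big(\frac\beta{\sqrt n}+\frac1n+\beta|\eta-\theta|+|\eta-\theta|^2\Big).$$
Thus Equation 13 holds with $\bar\theta=\theta_*$, $\omega=n^{-1/2}$ and $\varepsilon=C(\beta+r_0+n^{-1/2})$. Choose $\delta$ and $r_0$ small and apply Lemma 4. ∎

### 7.4 Proof of Global Convergence

**Proof of Theorem 4.3.** We first bound $B$. Distance to $\operatorname{span}(1,f_1,\dots,f_m)$ in the supremum norm is a seminorm. Integrating the score along the segment from $\eta$ to $\theta$ therefore gives
$$\log(p_\theta/p_\eta)=\lambda\cdot f+c+w,\qquad \|w\|_\infty\le\varepsilon_f|\eta-\theta|.$$
So some tilt $\tilde p$ of $p_\theta$ is proportional to $p_\eta e^w$. Hoeffding's lemma gives
$$\mathrm{KL}(p_\eta\|\tilde p)=\log\mathbb E_\eta e^{w-\mathbb E_\eta w}\le\tfrac12\|w\|_\infty^2.$$

Among all tilts of $p_\theta$, the one with mean $\mu(\eta)$ minimizes this divergence. Indeed, the divergence is convex in the tilting parameter, and its gradient is the difference of the feature means. Also $\psi(u,u+\Delta)\le\|a'\|_\infty(e^\Delta-1-\Delta)$. Hence
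$$B(\eta,\theta)\le\|a'\|_\infty\,\mathrm{KL}(p_\eta\|p_{\theta,\mu(\eta)})\le\tfrac12\|a'\|_\infty\varepsilon_f^2|\eta-\theta|^2.$$

Both $B$ and $B_n(\eta,\theta)=F_n(\eta)-L_n(\eta,\theta)$ vanish on the diagonal together with their gradients. They differ by $O(1/n)$ in $C^2$, and $\Theta$ is convex. With $\beta=\gamma/(1+\gamma)$, the hypothesis on $\varepsilon_f$ therefore gives, for large $n$,
$$B_n(\eta,\theta)\le\tfrac\kappa2\beta^2|\eta-\theta|^2. \tag{16}$$

Next let $\theta_n$ minimize $F_n$. Then
$$\kappa|\theta_n-\theta_*|^2\le(F-F_n)(\theta_n)-(F-F_n)(\theta_*)\le\tfrac Cn|\theta_n-\theta_*|,$$
so $\theta_n=\theta_*+O(1/n)$. For large $n$ and all $\eta\in\Theta$,
$$F_n(\eta)-F_n(\theta_n)\ge\tfrac\kappa2|\eta-\theta_n|^2. \tag{17}$$
In a fixed small ball around $\theta_*$, this follows from $\nabla^2F_n\succeq\kappa\,\mathrm{Id}$ and $\nabla F_n(\theta_n)\cdot(\eta-\theta_n)\ge0$. Outside the ball it follows from uniform convergence and the definition of $\kappa$. In particular, $\theta_n$ is unique.

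If $\eta$ minimizes $L_n(\cdot,\theta)$, then $L_n(\eta,\theta)\le L_n(\theta_n,\theta)\le F_n(\theta_n)$. That is, $F_n(\eta)-F_n(\theta_n)\le B_n(\eta,\theta)$. Equations 16 and 17 give
$$|\eta-\theta_n|\le\beta|\eta-\theta|\le\beta|\eta-\theta_n|+\beta|\theta-\theta_n|,$$
which is the claimed contraction.

Taking $\theta=\theta_n$ shows that $\theta_n$ is the only best response to $h_{n,\theta_n}$. The discriminator's best response is unique up to null sets by Equation 2. So the pair is a strict equilibrium. In any pure equilibrium $(\theta,h)$ we have $h=h_{n,\theta}$, and $\theta$ minimizes $L_n(\cdot,\theta)$. The contraction then forces $\theta=\theta_n$. ∎
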